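\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prb}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title[Singular and constrained control in every dimension]{On the first-order relation between singular and constrained control of Brownian motion in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine, up to $o(h)$, the loss incurred when singular control of a nondegenerate Brownian motion with drift in $\R^d$ is restricted to renewal times with spacings $h\tau$. The running cost is smooth and uniformly convex, with bounded second and third derivatives. There are finitely many control directions with positive proportional costs, and directions that can bind together are linearly independent. The variable $\tau$ has mean one and bounded mean residual life. We treat the discounted criterion and, when the directions positively span $\R^d$, the ergodic one. For unit covariance, the ergodic loss is $h\,\E\tau^2/8$ times the stationary mean of the Laplacian of the running cost. For quadratic costs it therefore does not depend on the drift, the directions or their prices. No regularity of the free boundary is assumed. The main step is to prove that its corners do not contribute.
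\end{abstract}
\maketitle

\section{Introduction}

This paper measures the gap between two ways of steering a Brownian motion in $\R^d$ against a convex running cost $\pi$:
\begin{itemize}
\item[(A)] singular control, where one may push in finitely many directions at any time and at proportional cost;
\item[(B)] constrained control, where the same pushes are available only at independent renewal times with spacings distributed as $h\tau$, where $\E\tau=1$.
\end{itemize}
Item (B) covers Poisson signals of rate $\lambda=1/h$ and periodic control. Both problems are considered with a discounted and with an ergodic criterion.

Control at Poisson times was studied in \cite{Wang,Lempa}. For one-dimensional diffusions, Lempa and Saarinen \cite{LS} proved that the constrained problems converge to the singular ones as $\lambda\to\infty$, and the discounted problems to the ergodic ones. Related limits are in \cite{Saarinen1,Saarinen2,NY,LR}. In optimal stopping it is known that a time step $h$ shifts the boundary by order $\sqrt h$ and the value by order $h$ \cite{Chernoff,DW,LYA,HRW}.

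With several control directions there are no explicit thresholds, and the no-action region has corners. Regularity of the free boundary away from corners is studied in \cite{SS,WCM}. For coordinate directions, Chen and Qian \cite{CQ} recently proved that it is Lipschitz away from corners, and up to the corners when $d=2$. They also obtained $C^{2,\alpha}$ regularity of the value in every dimension. See also \cite{DF} for descriptions of the optimal control under structural conditions. These results do not say how much control is exerted at corners, where no one-dimensional boundary layer is available.

Our main contribution is the exact first-order loss in every dimension. Let $V_r,\beta$ be the discounted and ergodic values in (A), and $V_{r,h},\beta_h$ those in (B). Take unit covariance. Under Assumptions 1--3 below, for $x$ in the no-action region,
\begin{equation}\label{main1}
V_{r,h}(x)-V_r(x)=\frac{h\,\E\tau^2}{8}\Big(\E\int_0^\infty e^{-rt}\Delta\pi(X_t)\,dt-\Delta V_r(x)\Big)+o(h),
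\end{equation}
where $X$ is the optimal process in (A). If the directions also positively span $\R^d$, then
\begin{equation}\label{main2}
\beta_h-\beta=\frac{h\,\E\tau^2}{8}\int\Delta\pi\,d\mu+o(h),
\end{equation}
where $\mu$ is the optimal stationary law. Both coefficients are positive. Thus, to first order, periodic signals are the best ones in our class, and Poisson signals must be twice as frequent to match them. To our knowledge, no such expansion has appeared for several control directions. Figure 1 summarizes the relations.

The key step is Theorem \ref{corner}: the optimal control, weighted by the marginal running cost, is carried by the smooth faces of the free boundary. This is a counterpart of the boundary property of Reiman and Williams \cite{RW}, for a domain whose geometry is unknown. Its proof uses the gain in Kato's inequality for symmetric traceless matrices, an idea of Stein and Weiss \cite{SW}, and is inspired by Alberti's rank-one theorem \cite{Alberti}.

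Section 2 fixes the dynamics, and Section 3 introduces the control problems. Section 4 proves the main results, and Section 5 gives two examples.

\section{Underlying dynamics}

Let $W$ be a standard Brownian motion in $\R^d$ with its augmented filtration. Put $B_t=bt+W_t$ and $\A=\frac12\Delta+b\cdot\nabla$. A nondegenerate covariance $\Sigma$ is reduced to this case by a linear change of variables. One then reads $\Delta f$ as $\tr(\Sigma D^2f)$ in the results.

Fix nonzero directions $e_1,\dots,e_m$ and prices $\gamma_1,\dots,\gamma_m>0$. For $z\in\R_+^m$ write $ez=\sum z_ie_i$. A \emph{control} is an adapted, right-continuous, nondecreasing $\R^m_+$-valued process $D$ with $D_{0-}=0$. The state is
\[
X^D_t=x+B_t+eD_t .
\]

Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau>0$, independent of $W$. The signal times are $T_0=0$ and $T_n=h(\tau_1+\dots+\tau_n)$. With $T=T_1$ and $r\ge0$, set
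\[
\cP f(y)=\E\, e^{-rT}f(y+B_T),\qquad \cQ f(y)=\E\int_0^Te^{-rt}f(y+B_t)\,dt .
\]
Then $\cP f-f=\cQ(\A-r)f$ whenever $\nabla f$ is Lipschitz. We write $\delta^2_\zeta f(x)=f(x+\zeta)+f(x-\zeta)-2f(x)$ and $Z[\zeta,\xi]=\zeta\cdot Z\xi$. The letters $c,C$ denote positive constants.

\section{The control problems}

Let $K=\{p\in\R^d:\gamma_i+e_i\cdot p\ge0\text{ for all }i\}$.

\begin{assumption}
The cost $\pi\ge0$ is $C^\infty$, $c_0I\le D^2\pi\le C_0I$ with $c_0>0$, and $D^3\pi$ is bounded.
\end{assumption}
\begin{assumption}
For each $p\in K$, the vectors $e_i$ with $\gamma_i+e_i\cdot p=0$ are linearly independent.
\end{assumption}
\begin{assumption}
$\E\tau=1$, and $\E(\tau-t)_+\le M\,\Prb(\tau>t)$ for some $M$ and all $t\ge0$.
\end{assumption}
\begin{assumption}[ergodic problems only]
The set $K$ is bounded. Equivalently, the $e_i$ positively span $\R^d$.
\end{assumption}

Assumption 2 holds for one-sided or two-sided control of any set of coordinates. For arbitrary directions, it holds for all $\gamma$ outside finitely many hyperplanes. Assumption 3 covers bounded, exponential and gamma spacings. It implies that $\tau$ has all moments. It also gives, for nondecreasing $\phi\ge0$,
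\begin{equation}\label{mrl}
\E\int_0^Te^{-rt}\phi(t)\,dt\le Mh\,e^{rMh}\,\E\, e^{-rT}\phi(T).
\end{equation}
To see this, take $\phi$ to be the indicator of a half-line and use Jensen's inequality.

A \emph{constrained control} changes only at the times $T_n$, $n\ge 0$, and is adapted to $W$ and the signals. Conditionally on the signals it is a control. For $r>0$ let
\[
J(D)=\E\int_{[0,\infty)}e^{-rt}\big(\pi(X^D_t)\,dt+\gamma\cdot dD_t\big).
\]
Its infimum is $V_r(x)$ over controls and $V_{r,h}(x)$ over constrained controls. The ergodic values $\beta$ and $\beta_h$ are the respective infima of
\[
\limsup_{t\to\infty}\frac1t\E\Big[\int_0^t\pi(X^D_u)du+\gamma\cdot D_t\Big],\qquad
\bar J(D)=\limsup_{N\to\infty}\frac1{Nh}\E\Big[\int_0^{T_N}\!\pi(X^D_u)du+\gamma\cdot D_{T_N}\Big].
\]

For $r>0$, the function $V=V_r$ has the following standard property; see \cite{MT,HS,DF}. Only uniform convexity and a Lipschitz gradient are required of the running cost here.

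\smallskip\noindent\textbf{(DP)} \emph{$V$ is convex and bounded below, and $\nabla V$ is Lipschitz. For every control,
\[
e^{-rt}V(X^D_t)+\int_{[0,t]}e^{-ru}\big(\pi(X^D_u)\,du+\gamma\cdot dD_u\big),
\]
started from $V(x)$ at time $0-$, is a submartingale if integrable. It is a martingale for an optimal control. The optimal state processes $X=X^x$ form a strong Markov family.}
\smallskip

When $r=0$, we read $\pi$ as $\pi-\beta$ in (DP) and in its consequences. Let $\mathcal E_t(D)\ge0$ be the expected increment of this submartingale up to time $t$. Let $D',D''$ start from $x+\zeta$ and $x-\zeta$. Let $\bar X$ be the midpoint and $\tilde X$ the half-difference of their states. Applying (DP) to $(D'+D'')/2$ gives
\begin{equation}\label{mid}
c_0\,\E\int_0^te^{-ru}|\tilde X_u|^2du+e^{-rt}\E\,\delta^2_{\tilde X_t}V(\bar X_t)\le\delta^2_\zeta V(x)+\mathcal E_t(D')+\mathcal E_t(D'').
\end{equation}

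Unless stated otherwise, $D$ now denotes the optimal control. Define
\[
U_i=\gamma_i+e_i\cdot\nabla V,\qquad k_i=-r\gamma_i-e_i\cdot\nabla\pi,\qquad \rho=\pi+(\A-r)V .
\]
The no-action region is $\C=\{U_i>0\text{ for all }i\}$. We put $Y_t=\nabla V(X_t)$ and abbreviate $k\cdot dD=\sum_ik_i(X_t)\,dD^i_t$.

\begin{lemma}\label{basic}
Let (DP) hold.
\begin{enumerate}[(i)]
\item $U_i\ge0$, and $\rho\ge0$ a.e. The process $Y$ is continuous, $Y_0=\nabla V(x)$, and $e^{-rt}Y_t+\int_0^te^{-ru}\nabla\pi(X_u)du$ is a martingale. The component $D^i$ increases only when $U_i(X)=0$.
\item On $\C$, $V$ is smooth, $\rho=0$, $D^2V>0$ and $|x|\le C(1+|\nabla V(x)|)$.
\item A line parallel to $e_i$ meets $\{U_i=0\}$, if at all, in a half-line $\{x-te_i:t\ge0\}$. On it $\nabla V$ is constant and a fixed version of $\rho$ is strictly convex.
\item $X_t\in\C$ for a.e.\ $t$, and hence $X_t\in\overline\C$ for all $t$.
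\end{enumerate}
\end{lemma}
\begin{proof}
(i) Pushing at once and waiting give the two inequalities. Using the control that is optimal for $x$ from $x+\zeta$ gives a majorant of $V(x+\zeta)$ which is exact at $\zeta=0$. Differentiate in $\zeta$ and use the Markov property. This yields the martingale, which is continuous because the filtration is Brownian. For the last claim, replace $D^i$ by $D^i-\epsilon(D^i\wedge n)$ and differentiate at $\epsilon=0$.

(ii) By (i), no control is used before $X$ leaves $\C$. So $V$ is a classical solution of $\rho=0$ there. The function $f=D^2V[\zeta,\zeta]\ge0$ satisfies $(r-\A)f>0$ for $\zeta\neq0$, so it cannot vanish. Convexity gives $\pi(x)\le rV(0)+(r|x|+|b|)|\nabla V(x)|$, which implies the bound.

(iii) $U_i$ is nondecreasing along $e_i$. It cannot vanish on a whole line, since $V$ is bounded below. On the half-line $V$ is affine, so $\nabla V$ is constant and $\delta^2_\zeta V$ is convex. Define $\Delta V$ everywhere as the upper limit of the discrete Laplacians. It is then convex on the half-line, and $\rho$ is strictly convex.

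(iv) Let $\nu=\E\int_0^\infty e^{-(r+1)t}\delta_{X_t}dt$. By It\^o's formula, $(r+1-\A^*)\nu$ is a finite measure plus the divergence of a finite vector measure. The resolvent kernel of $B$ and its gradient are integrable, so $\nu$ is absolutely continuous. It\^o's formula for mollifications of $V$, together with (DP) and Fatou's lemma, now gives $\rho=0$ $\nu$-a.e. By (iii) and Fubini's theorem, $\{\rho=0\}\setminus\C$ is Lebesgue-null.
\end{proof}

The next result uses the usual vanishing discount argument; compare \cite{MRT}.

\begin{proposition}[Abelian limits]\label{abel}
Under Assumptions 1--4, $rV_r(x)\to\beta$ and $rV_{r,h}(x)\to\beta_h$ as $r\to0$. There is a Lipschitz function $V$ satisfying (DP) with $r=0$. For this $V$ the set $\C$ is bounded, and $X$ has a unique stationary law $\mu$, with $\mu(\C)=1$.
\end{proposition}
\begin{proof}
Any displacement $\zeta$ can be bought at time zero for at most $C|\zeta|$. Thus $V_r$ and $V_{r,h}$ are uniformly Lipschitz. Returning to the origin at each signal shows that $rV_r(0)$ and $rV_{r,h}(0)$ are bounded for fixed $h$ and $r\le1$.

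On $\C$ we have $\pi+\frac12\Delta V_r\le C(1+|x|)$. Hence $\C$, and $D^2V_r$ on $\C$, are bounded uniformly in $r$. By (DP),
\[
\delta^2_\zeta V_r(x)\le\E\,\delta^2_\zeta V_r(X_t)+C_0t|\zeta|^2 .
\]
Choosing $t\le1$ with $X_t\in\C$ a.s.\ extends the Hessian bound to $\R^d$.

Along a subsequence, $v_r=V_r-V_r(0)\to V$ locally uniformly and $rV_r(0)\to\beta'$. The limit $V$ is bounded below, because $V_r$ attains its minimum in $\C$. By (DP), $v_r$ is the value for discount rate $1$ and running cost $\pi+(1-r)v_r-rV_r(0)$. These costs converge with error $o(1)(1+|x|^2)$. So $V$ is the value for discount rate $1$ and the uniformly convex cost $\pi+V-\beta'$. Integrating $e^t$ against the submartingales of that problem gives (DP) with $r=0$ and $\pi-\beta'$. A control of finite average cost has $\E|X^D_t|=O(1)$ along some sequence $t\to\infty$. Hence (DP) gives $\beta'=\beta$.

Similarly, subsequential limits $(v,\beta')$ of $(V_{r,h}-V_{r,h}(0),\,rV_{r,h}(0))$ solve the Bellman equation
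\[
v(x)+h\beta'=\min_z\{\gamma\cdot z+(\cQ\pi+\cP v)(x+ez)\}\qquad(r=0).
\]
The function $\cQ\pi+\cP v$ grows quadratically, so $v$ is bounded below. A constrained control $D$ with $\bar J(D)<\infty$ satisfies
\begin{equation}\label{growth}
\E|X^D_{T_N}|^2=O(N).
\end{equation}
Iterating the Bellman equation therefore gives $\beta'=\beta_h$.

By \eqref{mid}, $\E\int_0^\infty|X^x_t-X^y_t|^2dt\le C|x-y|^2$. Thus the resolvent of $X$ is Feller on the compact set $\overline\C$, and a stationary law exists. The same bound makes it unique. Lemma \ref{basic}(iv) gives $\mu(\C)=1$.
\end{proof}

\section{Main results}

Throughout, Assumptions 1--3 hold. Either $r>0$, or $r=0$ and Assumption 4 holds.

\subsection{Faces and corners}

Let $\Gamma_i$ be the set of points of $\partial\C$ at which $U_i$, and no other $U_j$, vanishes. Put $\Gamma=\bigcup_i\Gamma_i$. Let $s$ be the signed distance to $\partial\C$, positive in $\C$. The first lemma follows a known route \cite{Alt,SS,WCM,CQ}.

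\begin{lemma}\label{faces}
Each $\Gamma_i$ is a smooth hypersurface, on which $k_i>0$ and $\alpha:=e_i\cdot\nabla s>0$. Locally uniformly near $\Gamma_i$,
\[
U_i=k_i\,s_+^2\,(1+O(s)),\qquad \rho=\frac{k_i}{\alpha}\,s_-\,(1+O(s)).
\]
\end{lemma}
\begin{proof}
Drop the index $i$ and work in $\Omega=\{U_j>0\text{ for }j\ne i\}$. In distributions, $\partial_e\rho=(\A-r)U-k$. Since $(\A-r)U=k$ on $\{U>0\}$, Kato's inequality for $(U-\epsilon)_+$ gives $\partial_e\rho\ge-2|k|$.

A half-line from Lemma \ref{basic}(iii) that meets $\Omega$ lies in $\Omega$. It is followed by points of $\C$, where $\rho=0$. On almost every such half-line, $\rho$ is nonnegative and convex and cannot jump down at the endpoint. So it is nonincreasing. Thus $-2|k|\le\partial_e\rho\le0$, so $U\in W^{2,p}_{\rm loc}$ for all finite $p$, and
\[
(\A-r)U=k1_{\{U>0\}}\le k,\qquad\partial_e\rho=-k1_{\{U=0\}} .
\]
In particular $U>0$ on $\{k<0\}$. Let $x_0\in\Gamma_i$. If $k(x_0)=0$, then Hopf's lemma in $\{k<0\}$, where we use $\nabla k\neq0$, contradicts $\nabla U(x_0)=0$. So $k(x_0)>0$.

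Take a ball $B_\delta(x_0)\Subset\Omega$, a point $y\in B_{\delta/2}(x_0)\cap\C$ and a unit vector $\zeta$. On $B_\delta(x_0)\cap\C$ consider
\[
f=A\,\partial_eU-\partial_\zeta U+|x-y|^2 .
\]
We have $\partial_ek\le-c$. Also $\partial_eU\ge0$, and $\partial_eU\ge c$ on the compact set $\partial B_\delta(x_0)\cap\{|\nabla U|\ge\delta^2/4\}\subset\C$. For large $A$, independent of $y$ and $\zeta$, it follows that $(\A-r)f<0$ and that $f\ge0$ on the boundary. Hence $f(y)\ge0$. So $|\nabla U|\le A\,\partial_eU$ near $x_0$, and $\Gamma_i$ is a Lipschitz graph in the direction $e$.

We now use the theorem of Caffarelli \cite{Caf} and Kinderlehrer and Nirenberg \cite{KN}. For the obstacle problem above with smooth $k>0$, near a free boundary point at which $\{U=0\}$ has positive density, the free boundary is $C^\infty$ and $U$ is smooth up to it. Taylor's formula gives the expansion of $U$. Integrating $\partial_e\rho$ gives that of $\rho$.
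\end{proof}

Next we follow the Hessian along the optimal path.

\begin{lemma}\label{hess}
There is a bounded c\`adl\`ag matrix process $Z\ge0$, equal to $D^2V(X_t)$ when $X_t\in\C$, such that
\begin{equation}\label{Z}
dZ=(rZ-D^2\pi(X))\,dt+dR+D^3V(X)\,dW .
\end{equation}
Here $R$ is nondecreasing in the matrix order and is carried by $\{X\notin\C\}$. Whenever $U_i(X_t)=0$, we have $k_i(X_t)\ge0$ and $Z_te_i=Z_{t-}e_i=0$. On $(0,\infty)$ the continuous parts of $d\tr R$ and $2k\cdot dD$ agree, and $\tr(R_t-R_{t-})\ge c_0|X_t-X_{t-}|^2$.
\end{lemma}
\begin{proof}
By (DP), $e^{-rt}\delta_\zeta^2V(X_t)+\int_0^te^{-ru}\delta^2_\zeta\pi(X_u)du$ is a submartingale. Replace $\zeta$ by $\epsilon\zeta$, divide by $\epsilon^2$ and let $\epsilon\to0$. We obtain a submartingale on the full-measure set $\mathcal T=\{t:X_t\in\C\text{ a.s.}\}$. Right limits, the Doob--Meyer decomposition and polarization define $Z$ and $R$. It\^o's formula identifies all terms on $\{X\in\C\}$, whose complement is Lebesgue-null. This proves \eqref{Z}. It also shows that
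\[
dU_i(X)=(rU_i+k_i)(X)\,dt+Ze_i\cdot dW .
\]

Consider a stopping time at which $U_i(X)=0$, and localize so that the drift is bounded. Since $U_i\ge0$, the right-continuous drift must be nonnegative at that time. Moreover, the martingale increment over a further time $t$ has $L^1$ norm $O(t)$. This norm would be of order $\sqrt t$ if $Ze_i\ne0$. The section theorem extends both conclusions to all times. Since $0\le Z_-\le Z$, also $Z_-e_i=0$.

Finally, $\tr Z=2(rV-\pi-b\cdot\nabla V)(X)$ at all times, by right-continuity. Compare the parts carried by $\{X\notin\C\}$. They are $-\gamma\cdot dD$ for $V(X)$, by (DP), and zero for $Y$. This gives the last claims; for the jumps use uniform convexity and $k_i\ge0$.
\end{proof}

For an index set $I$, let $E_I=\operatorname{span}\{e_i:i\in I\}$. Let $\sigma_I$ be the first time at which $U_j(X)=0$ for some $j\notin I$.

\begin{lemma}\label{schur}
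Fix $\zeta$ and put $S=\min_{\xi\in E_I}D^2V[\zeta+\xi,\zeta+\xi]$ on $\C$. For $x\in\C$ and $t\in\mathcal T$,
\[
S(x)\ge c_0\operatorname{dist}(\zeta,E_I)^2\,\E\int_0^{t\wedge\sigma_I}e^{-ru}du+e^{-rt}\E[S(X_t);\,t<\sigma_I].
\]
\end{lemma}
\begin{proof}
Let $X^\pm$ be optimal from $x\pm\epsilon\zeta$. Apply \eqref{mid} to the pairs $(X^\pm,X)$, and use $|\nabla V(y+\xi)-\nabla V(y-\xi)|^2\le C\delta^2_\xi V(y)$ and Doob's inequality. This gives $Y^\pm\to Y$ uniformly on $[0,t]$ in probability as $\epsilon\to0$. As $D^2V>0$ near $X_t$, also $X_t^\pm\to X_t$ in probability.

On $\{u<\sigma_I\}$, with probability tending to one, neither $X^+$ nor $X^-$ has used a direction outside $I$ by time $u$. Then $\tilde X_u\in\epsilon\zeta+E_I$. Divide \eqref{mid} for the pair $(X^+,X^-)$ by $\epsilon^2$ and apply Fatou's lemma. This proves the bound with $D^2V(x)[\zeta,\zeta]$ on the left. The right side depends only on $\zeta$ modulo $E_I$.
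\end{proof}

We shall use the following comparison repeatedly. Let $N$ be an optional set of Lebesgue measure zero, and $Q$ a semimartingale. In the Brownian filtration $N$ is predictable and is not seen by martingales, so $1_N\,dQ$ is a signed measure. Tanaka's formula gives
\begin{equation}\label{cmp}
Q\ge0,\quad Q_-=0\text{ on }N\quad\Longrightarrow\quad1_N\,dQ\ge0 .
\end{equation}
This statement is local in time. Write $Z_{ij}=Z[e_i,e_j]$ and $R_{ij}=R[e_i,e_j]$. For nonempty $I$, put
\[
N_I=\{t>0:\ U_i(X_t)=0\text{ exactly for }i\in I\}.
\]

\begin{lemma}\label{trans}
\begin{enumerate}[(i)]
\item Let $I$ be the set of constraints binding at $p\in K$. While $Y$ is in a small neighbourhood of $p$, we have $Z[\xi,\xi]\ge c\sum_{i\in I}\xi_i^2Z_{ii}$ for all $\xi=\sum_{i\in I}\xi_ie_i$.
\item If $N\subset N_I$ is optional and $1_N\,dR_{ii}=0$ for all $i\in I$, then $1_N\,dR=0$.
\end{enumerate}
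\end{lemma}
\begin{proof}
Let $q=r+1$ and $\eta_i(t)=\inf\{u>t:U_i(X_u)=0\}$. Take c\`adl\`ag versions of
\begin{align*}
L_i(t)&=\E\Big[\int_t^{\eta_i(t)}e^{-q(u-t)}du\,\Big|\,\mathcal F_t\Big],\\
G_i(t)&=\E\Big[\int_{(t,\eta_i(t)]}e^{-q(u-t)}1_{\{U_i(X_u)>0\}}(du+d\tr R_u)\,\Big|\,\mathcal F_t\Big].
\end{align*}
Note that $L_i\le G_i$. Since $Ze_i$ and $Z_-e_i$ vanish at $\eta_i$, equation \eqref{Z} gives
\[
Z_te_i=\E\Big[\int_{(t,\eta_i(t))}e^{-q(u-t)}\big((D^2\pi(X_u)+Z_u)\,du-dR_u\big)e_i\,\Big|\,\mathcal F_t\Big].
\]
Taking the product with $e_i$ bounds both $Z_{ii}$ and the $dR_{ii}$ term by $CL_i$. The Cauchy--Schwarz inequality for $dR$ then yields
\begin{equation}\label{up}
Z_{ii}\le CL_i,\qquad|Ze_i|^2\le CL_iG_i .
\end{equation}

(i) Start from $x\in\C$ with $\nabla V(x)$ near $p$. Let $\sigma$ be the minimum of $1$ and the first time at which $|Y-Y_0|=\delta$. Choose $\delta$ so small that no constraint outside $I$ binds before $\sigma$. By Lemma \ref{basic}(ii), $Y$ has bounded coefficients up to $\sigma$. It\^o's formula for $t+|Y_t-Y_0|^2$ gives $\Prb(\sigma\le\eta_i)\le C\,\E(\sigma\wedge\eta_i)$. Hence $L_i(0)\le C\,\E(\sigma\wedge\eta_i)$.

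Apply Lemma \ref{schur} with $I\setminus\{i\}$ and use Assumption 2. The Markov property and right-continuity then give, while $Y$ is near $p$,
\begin{equation}\label{low}
Z[\xi,\xi]\ge c\sum_{i\in I}\xi_i^2L_i\qquad(\xi\in E_I).
\end{equation}
With \eqref{up}, this proves (i).

(ii) It suffices to work on time intervals where \eqref{low} holds. Fix $i\in I$ and consider the non-adapted increasing processes
\[
\int_0^{\eta_i(t)}e^{-qu}du,\qquad\int_{(0,\eta_i(t)]}e^{-qu}1_{\{U_i(X_u)>0\}}(du+d\tr R_u).
\]
The zero set of $U_i(X)$ is Lebesgue-null. So both processes grow only by jumps at the left endpoints of the excursions of $U_i(X)$, and the first one jumps at every such endpoint. Their dual optional projections $A$ and $A'$ therefore satisfy $dA'\ll dA$. On $N_I$ we have $dL_i=e^{qt}dA$ and $dG_i=e^{qt}dA'$.

Applying \eqref{cmp} to $Z_{ii}-cL_i$ gives $c1_N\,dL_i\le1_N\,dR_{ii}=0$. Thus $1_N\,dG_i=0$. Also $L_i=0$ on $N_I$, so $G_i=0$ there. Since $G_i$ can only jump upwards on $N_I$, its left limit vanishes there as well.

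Fix $\zeta$, and let $S$ be as in Lemma \ref{schur}. Start at any time in $\mathcal T$. By that lemma, $e^{-rt}S(X_t)$ extends by right limits to a supermartingale $e^{-rt}S_t$, killed when a constraint outside $I$ next binds. Countably many such intervals cover $N_I$, and $1_N\,dS\le0$ on each of them. By \eqref{up} and \eqref{low},
\[
0\le Z[\zeta,\zeta]-S=\max_{\xi\in E_I}\big(2Z[\zeta,\xi]-Z[\xi,\xi]\big)\le C\sum_{i\in I}\frac{Z[\zeta,e_i]^2}{L_i}\le C\sum_{i\in I}G_i
\]
when $X\in\C$. The outer bounds hold at all times by right-continuity. Now \eqref{cmp}, applied to $C\sum G_i-Z[\zeta,\zeta]+S$, gives $1_N\,dR[\zeta,\zeta]\le0$.
\end{proof}

Apply part (ii) to the jump times of $R$ in $N_I$. Since $R_{ii}$ does not jump there, $R$ has no jumps. By Lemma \ref{hess} and Assumption 2, \emph{$Z$, $X$ and $D$ are continuous after time zero}, and
\begin{equation}\label{trace}
d\tr R=2\,k\cdot dD .
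\end{equation}

\begin{lemma}\label{kato}
Let $F$ be a continuous vector semimartingale with martingale part $\int H\,dW$. Where $F\neq0$, put
\[
\hat F=F/|F|,\qquad v=H^{\top}\hat F,\qquad\mathfrak d=|H-\hat F\otimes v|,
\]
so that $|H|^2=|v|^2+\mathfrak d^2$. Let $Q=f(F)_+$, where $f$ is a difference of positively $1$-homogeneous convex functions. Suppose that on some stochastic interval $|H|\le C\mathfrak d$ for a.e.\ $t$ with $Q_t>0$. Then $1_{\{F=0\}}dQ=0$ on that interval.
\end{lemma}
\begin{proof}
It\^o's formula for $(|F|^2+\epsilon)^{1/2}$ and Fatou's lemma show that $1_{\{F\ne0\}}\mathfrak d^2/|F|$ is locally integrable in time. Let $\phi$ be a smooth cutoff equal to $1$ near $0$, and apply It\^o's formula to $Q\,\phi(F/\epsilon)$.

We have $Q\le C|F|$ and $d\langle Q\rangle\le C1_{\{Q>0\}}|H|^2dt$. So the second-order terms are at most
\[
C\int1_{\{0<|F|\le C\epsilon\}}\frac{\mathfrak d^2}{|F|}\,dt\longrightarrow0\qquad(\epsilon\to0).
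\]
The product itself tends to zero, and the integrand of $dF$ tends to zero boundedly. The remaining term converges to $\int1_{\{F=0\}}dQ$, which must therefore vanish.
\end{proof}

\begin{theorem}[Corners do not contribute]\label{corner}
Under Assumptions 1 and 2, and Assumption 4 if $r=0$, the nonnegative measure $k\cdot dD$ on $(0,\infty)$ is a.s.\ carried by $\{t:X_t\in\Gamma\}$, for every starting point.
\end{theorem}
\begin{proof}
Let $|I|\ge2$. On the part of $N_I$ where $k_i(X)=0$ for all $i\in I$, the measure vanishes trivially. After relabelling, it is enough to show that $R$ does not charge
\[
N=N_I\cap\{k_1(X)>0\},\qquad\text{where }1,2\in I .
\]
The martingale part of $Ze_i$ is $\int H_i\,dW$, where $H_i=D^2U_i(X)$ is symmetric. Its trace is $2\kappa_i$, with
\[
\kappa_i=k_i(X)+rU_i(X)-b\cdot Ze_i .
\]
This process is continuous, and it equals $k_i(X)$ on $N_I$ for $i\in I$. We cover $N$ by countably many stochastic intervals on which Lemma \ref{trans}(i) applies, $\kappa_1\ge c$ and $|\kappa_1|+|\kappa_2|\le C$.

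\emph{Step 1: $R_{22}$ does not charge $N$.} Take $F=(Ze_1,Ze_2)$ and $\xi=\kappa_2e_1-\kappa_1e_2$. The matrix $\kappa_2H_1-\kappa_1H_2$ is symmetric and traceless. It differs from $(Z\xi/|F|)\otimes v$ by $O(\mathfrak d)$. For any two vectors,
\[
|u|^2|v|^2=(u\cdot v)^2+\tfrac12|u\otimes v-v\otimes u|^2 .
\]
Hence $|Z\xi|\,|v|\le C|F|\,\mathfrak d$. Lemma \ref{trans}(i) gives $Z_{22}\le C|Z\xi|$.

For each $\theta>0$ we thus have $|H|\le C_\theta\mathfrak d$ on $\{Z_{22}>\theta|F|\}$. Apply Lemma \ref{kato} to $Q=(Z_{22}-\theta|F|)_+$, and then \eqref{cmp} to $Q+\theta|F|-Z_{22}$. This gives $1_N\,dR_{22}\le\theta1_N\,d|F|$. Let $\theta\to0$.

The same argument applies to $R_{jj}$ for each $j\in I\setminus\{1\}$. With the indices exchanged, it shows that $R_{11}$ does not charge $N\cap\{k_2(X)>0\}$.

\emph{Step 2: $R_{11}$ does not charge $N'=N\cap\{k_2(X)=0\}$.} Now take $F=(Ze_1,k_2(X))$, which vanishes on $N'$. Then $H$ consists of $H_1$ and the row $\nu=-D^2\pi(X)e_2$. This row is bounded and satisfies $|\nu\cdot e_2|\ge c$. We claim that for some $\theta>0$,
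\[
|Z_{12}|<\theta|F|\quad\Longrightarrow\quad\mathfrak d\ge\theta|H| .
\]
If not, pass to the limit along a sequence of counterexamples. Then $H/|H|\to(f,\varphi)\otimes v$, where $(f,\varphi)\in\R^d\times\R$ and $v$ are unit vectors and $f\cdot e_2=0$. We may assume that $\kappa_1$ and $\nu$ converge, and that $1/|H|\to\vartheta<\infty$. The matrix $f\otimes v$ is symmetric with trace $2\kappa_1\vartheta$. So
\[
f=2\kappa_1\vartheta v,\qquad\varphi v=\vartheta\nu .
\]
Since $(f,\varphi)\ne0$, we get $\vartheta>0$. Then $f$ is a nonzero multiple of $\nu$, which contradicts $f\cdot e_2=0$.

Apply Lemma \ref{kato} to $(\theta|F|-|Z_{12}|)_+$. Then use \eqref{cmp} twice, together with $2|Z_{12}|\le\epsilon Z_{11}+Z_{22}/\epsilon$ and Step 1. We obtain
\[
0\le\theta1_{N'}\,d|F|\le1_{N'}\,d|Z_{12}|\le\tfrac\epsilon21_{N'}\,dR_{11}
\]
for every $\epsilon>0$. Thus $1_{N'}\,d|F|=0$. Since $Z_{11}\le C|F|$, \eqref{cmp} gives $1_{N'}\,dR_{11}=0$.

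So no $R_{ii}$ with $i\in I$ charges $N$. Lemma \ref{trans}(ii) and \eqref{trace} complete the proof.
\end{proof}

\subsection{The boundary layer}

Let $w$ be a standard one-dimensional Brownian motion independent of $\tau$. Let $\mathsf H$ be the first ascending ladder height of the random walk with steps $w_\tau$. It has all moments. Let $\mathsf O$ have density $\Prb(\mathsf H>u)/\E\mathsf H$ on $(0,\infty)$. Put
\[
a=\tfrac14\E\tau^2,\qquad\bar y=\E\mathsf O .
\]
Ladder heights play the same role in the stopping problems of \cite{Chernoff,LYA}.

\begin{lemma}\label{cell}
There is $P\in C^1(\R)$ with $P(0)=0$ and the following properties. The derivative $P'$ is bounded, $P'(y)\to-a$ as $y\to\infty$, and $P'(y)\ge-y_+^2$, with equality for $y\le\bar y$. Moreover
\[
\Xi(y):=\E\Big[P(y+w_\tau)-P(y)+\int_0^\tau(y+w_t)_-\,dt\Big]\ge0,
\]
with equality for $y\ge\bar y$.
\end{lemma}
\begin{proof}
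Write $\ell=\E\mathsf H$. The steps are symmetric and atomless. So the Wiener--Hopf factorization \cite[Ch.~XII, XVIII]{Feller} reads
\[
1-\E e^{-\theta^2\tau/2}=|1-\E e^{i\theta\mathsf H}|^2=\theta^2\ell^2|\E e^{i\theta\mathsf O}|^2 .
\]
Expanding to fourth order gives $\ell^2=1/2$ and $\operatorname{Var}\mathsf O=a$.

Let $u\ge0$ vanish on $(-\infty,0]$ and solve the renewal equation $u(z)-\E u(z-\mathsf H)=2\ell z_+$. The factorization gives
\[
\E u(z+w_\tau)-u(z)=2\ell\,\E[(z+\mathsf H)_+-z_+]=\Prb(\mathsf O\ge-z).
\]
The polynomial $q(z)=(z+\bar y)^2-a$ satisfies $q(z)-\E q(z-\mathsf H)=2\ell z$. So on $[0,\infty)$ the difference $u-q$ solves the renewal equation with forcing term $-\E[q(z-\mathsf H);\mathsf H>z]$. By the key renewal theorem,
\[
u(z)-q(z)\to-\E q(-\mathsf O)=a-\operatorname{Var}\mathsf O=0 .
\]

Define $P'(y)=u(y-\bar y)-y_+^2$. It has the stated properties. It\^o's formula for $y_+^3/3$ gives
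\[
\Xi'(y)=\E u(y-\bar y+w_\tau)-u(y-\bar y)-1=-\Prb(\mathsf O<\bar y-y).
\]
Finally, $\Xi(\infty)=0$, because $P'$ converges and $\E w_\tau=0$.
\end{proof}

Choose disjoint open neighbourhoods $\cO_i$ of the faces $\Gamma_i$, on which $s$ is smooth and $k_i$, $\alpha$ and $U_j$ $(j\ne i)$ are positive. On $\cO_i$ write $e,k,U$ for $e_i,k_i,U_i$. Let $\cO=\bigcup_i\cO_i$ and $\eps=\sqrt h$. For $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$, put
\[
g=\chi k/\alpha,\qquad\psi=gs,\qquad\Phi=\eps^3g\,P(s/\eps).
\]
Note that $\Phi=0$ off $\C$. The symbol $\omega$ stands for any bounded function of $(h,y)$ that tends to zero as $h\to0$, locally uniformly in $y\in\C$.

\begin{lemma}\label{step}
We have
\begin{gather}
\cQ(gs_-)=\eps^3g\,\E\int_0^\tau(s/\eps+w_t)_-\,dt+h^2\omega,\label{q1}\\
\cQ(gs_-)+\cP\Phi-\Phi=\eps^3g\,\Xi(s/\eps)-ah^2(\A-r)\psi+h^2\omega .\label{q2}
\end{gather}
\end{lemma}
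\begin{proof}
At a fixed distance from $\supp\chi$, all terms are $O(h^3)$. So let $y$ be close to $\supp\chi$, and modify $s$ further away so that it is smooth and bounded with bounded derivatives. Write $B_{ht}=\eps\tilde W_t+bht$ and $w=\nabla s(y)\cdot\tilde W$. For $t\le\tau$,
\begin{align*}
s(y+B_{ht})&=s(y)+\eps w_t+O(h),\\
e^{-rht}g(y+B_{ht})&=g(y)+\eps\nabla g(y)\cdot\tilde W_t+O(h),
\end{align*}
where the implied random constants have all moments.

Write $\Phi=-ah\psi+hg\,f(s)$, with $f(s)=\eps P(s/\eps)+as$. The functions $f$ are uniformly Lipschitz, and $f,f'\to0$ locally uniformly on $(0,\infty)$. Since $\tilde W_\tau$ is centred, the term containing $\nabla g$ equals
\[
\eps\nabla g\cdot\E\big[\tilde W_\tau\big(f(s+\eps w_\tau)-f(s)\big)\big]=h\omega .
\]
Therefore $\cP(gf(s))=g\,\E f(s+\eps w_\tau)+h\omega$. The same computation with $s_-$ in place of $f$ gives \eqref{q1}. Together with $\cP\psi-\psi=h(\A-r)\psi+O(h^2)$, these prove \eqref{q2}.
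\end{proof}

\subsection{Asymptotics of the values}

For $r>0$ define
\[
\Lambda(\chi)=\E\int_{(0,\infty)}e^{-rt}\chi(X_t)\,k\cdot dD,\qquad\Lambda=\Lambda(1).
\]
On $\Gamma$ we have $\partial_e\psi=\chi k$. So It\^o's formula gives
\begin{align}
\Lambda(\chi)&=-\psi(X_0)-\E\int_0^\infty e^{-rt}(\A-r)\psi(X_t)\,dt,\label{L1}\\
\Lambda&=\pi(X_0)+\E\int_{(0,\infty)}e^{-rt}\big((\A-r)\pi(X_t)\,dt-r\gamma\cdot dD_t\big).\label{L2}
\end{align}

\begin{theorem}[Discounted criterion]\label{disc}
Let Assumptions 1--3 hold and let $r>0$. For every $x\in\R^d$,
\[
V_{r,h}(x)=V_r(x)+ah\Lambda+o(h)\qquad(h\to0),
\]
and $0<\Lambda<\infty$. For $x\in\C$ this is formula \eqref{main1}.
\end{theorem}
\begin{proof}
By \eqref{Z} and \eqref{trace},
\[
2\Lambda=\E\int_0^\infty e^{-rt}\Delta\pi(X_t)\,dt-\tr Z_0 .
\]
This gives finiteness and the form \eqref{main1}. If $\Lambda=0$, then $R=0$, and \eqref{Z} gives $Z\ge(c_0/r)I$. Then $X$ is uncontrolled and stays in $\C$. So $D^2V\ge(c_0/r)I$ a.e., which contradicts $U_i\ge0$.

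For a constrained control $D^h$ with state $X^h$, let $z_n$ be the jump of the control at $T_n$. Let $x_n$ and $y_n$ be the states just before and after it. Put $\hat V=V+\Phi$. Since $\cQ\pi+\cP V-V=\cQ\rho$, telescoping gives
\begin{multline}\label{tel}
\E\Big[\int_{[0,T_N]}e^{-rt}\big(\pi(X^h_t)\,dt+\gamma\cdot dD^h_t\big)+e^{-rT_N}\hat V(y_N)\Big]-\hat V(x)\\
=\sum_{n\le N}\E e^{-rT_n}\big[\gamma\cdot z_n+\hat V(y_n)-\hat V(x_n)\big]+\sum_{n<N}\E e^{-rT_n}(\cQ\rho+\cP\Phi-\Phi)(y_n).
\end{multline}
If $J(D^h)<\infty$, the terminal term vanishes as $N\to\infty$, because $V$ is at most the remaining cost. Note also that $\Phi(x)/h\to-a\psi(X_0)$; for $x\notin\C$ both sides are zero.

Write $\langle f\rangle=h\sum_n\E e^{-rT_n}f(y_n)$. Suppose that $J(D^h)\to V(x)$. Then \eqref{mid} gives $X^h\to X$ in $L^2(e^{-rt}dt\,d\Prb)$. For bounded Lipschitz $f$ we have $\cQ f=hf+o(h)$ uniformly, and hence
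\begin{equation}\label{weak}
\langle f\rangle\to\E\int_0^\infty e^{-rt}f(X_t)\,dt,\qquad\langle\omega\rangle\to0 .
\end{equation}
The second limit holds because the limiting measure is carried by the open set $\C$.

\emph{Step 1: lower bound.} Take any smooth compactly supported function on $\Gamma$ with values in $[0,1)$. By Lemma \ref{faces}, it extends to a cutoff $\chi$ whose support is so thin that $\rho\ge gs_-$, and $U\ge(\chi k+c)s_+^2$ on $\supp\chi$. There Lemma \ref{cell} gives
\[
U+\partial_e\Phi\ge cs_+^2-Chs_+\ge-Ch^2 .
\]
The other $U_j$ are bounded away from zero on $\supp\chi$, and $|\nabla\Phi|\le Ch$. So for small $h$, each bracket in the first sum of \eqref{tel} is at least $-Ch^2\gamma\cdot z_n$. By \eqref{q2} and $\Xi\ge0$,
\[
J(D^h)-V(x)\ge\Phi(x)-ah\langle(\A-r)\psi\rangle-h\langle\omega\rangle-Ch^2J(D^h).
\]
Take $J(D^h)\le V_{r,h}(x)+h^2$. We may assume that $J(D^h)\to V(x)$. Then \eqref{weak} and \eqref{L1} give $\liminf(V_{r,h}-V_r)/h\ge a\Lambda(\chi)$. By Theorem \ref{corner}, $\Lambda(\chi)$ can be made arbitrarily close to $\Lambda$.

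\emph{Step 2: a strategy.} Take cutoffs $\chi_0,\chi\in C_c^\infty(\cO)$ with values in $[0,1]$, and $\delta>0$. We require that $\chi=1$ within distance $2\delta$ of $\supp\chi_0$, and that the closed $3\delta$-neighbourhood of $\supp\chi$ lies in $\cO$. Call a point \emph{near} if it is within $\delta$ of $\supp\chi$, and \emph{far} otherwise. Call it \emph{inner} if it is within $\delta$ of $\supp\chi_0$.

Let $y$ be the state after a signal, and $x'=y+B_T$ the state at the next signal. We act in two stages.
\begin{enumerate}[(a)]
\item If $y$ is near, make the optimal initial jump from $x'$ to $y'=X^{x'}_0$. If $y$ is far, execute the accumulated control of the optimal process $X^y$ driven by the same noise, so that $y'=X^y_T$.
\item If $y'\in\supp\chi$ and $s(y')<\eps\bar y$, push along $e$ until $s=\eps\bar y$.
\end{enumerate}
Call the resulting state $y''$. At time zero use the rule for near points. Every $y_n$ lies in $\overline\C$, and the optimal process from $y_n$ has no initial jump. By (b), $g\,\Xi(s/\eps)$ vanishes at $y_n$.

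Call a step \emph{good} if $T\le1$ and $\sup_{t\le T}|B_t|\le\delta'$, for a small fixed $\delta'$. The complement has probability $O(h^p)$ for every $p$. In a good step from a near point, all pushes are along $e$, and the total displacement is $O(\eps+|B_T|)$ and less than $\delta$. In a good step from a far point, $X^y$ does not reach $\supp\chi$. Indeed, $X^y$ is continuous. In small balls around points of $\supp\chi$ it is a Skorokhod reflection along $e$ at a Lipschitz graph. So its oscillation there is at most a constant times that of $B$.

Let $z$ be the total control at the next signal, and define
\begin{align*}
\mathcal L(y)&=\cQ\pi(y)+\E e^{-rT}\big[\gamma\cdot z+\hat V(y'')\big]-\hat V(y),\\
\Theta(y)&=\E e^{-rT}\big[\pi(x')-\pi(y'')-r\gamma\cdot z+C_1h\,\gamma\cdot z\big],
\end{align*}
with $C_1$ chosen below. Split $\Theta=\Theta_a+\Theta_b$ according to the stages. For a straight push, the drop in $\pi$ minus $r\gamma\cdot z$ is the integral of $k\cdot dz$ along it. Hence $\Theta_b\ge0$.

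Let $\psi_0$ correspond to $\chi_0$. We claim that $\Theta_a\ge0$ and that, at all states $y=y_n$,
\begin{gather}
\mathcal L\le-ah^2(\A-r)\psi+C_*h\,\Theta\,1_{\text{not inner}}+h^2\omega,\label{A}\\
\E e^{-rT}\psi_0(y'')-\psi_0(y)\le h(\A-r)\psi_0+\Theta\,1_{\text{inner}}+h\omega .\label{B}
\end{gather}
Here $C_*=2M+\bar y^2$ does not depend on the cutoffs.

\emph{Step 3: near points.} In stage (a), $k_i(y')\ge0$ for each direction used. By convexity of $\pi$, the integrand of $\Theta_a$ is nonnegative. This stage leaves the sum of $\hat V$ and the control cost unchanged. So, by \eqref{q2},
\[
\mathcal L=-ah^2(\A-r)\psi+\cQ(\rho-gs_-)+\E e^{-rT}\!\int_{\text{stage (b)}}(U+\partial_e\Phi)\,dz+h^2\omega .
\]
In stage (b) we have $0\le s\le\eps\bar y$, so $U+\partial_e\Phi=(1-\chi)ks^2+O(\eps^3)$. The push has length $O(\eps)$, and its probability is of type $\omega$. Its contribution is thus at most $\bar y^2h\Theta_b+h^2\omega$. It is $h^2\omega$ if $y$ is inner.

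Since $y\in\overline\C$, Lemma \ref{faces} and the quadratic growth of $\rho$ give
\[
\rho(y+\zeta)=(k/\alpha)(y)\,s_-(y+\zeta)+O(|\zeta|^2)1_{\{y+\zeta\notin\C\}} .
\]
For inner $y$ this yields $\cQ(\rho-gs_-)=h^2\omega$. For any near $y$, use the computation behind \eqref{q1}, and then \eqref{mrl} without discounting:
\begin{align*}
\cQ\rho&=\eps^3\frac k\alpha\,\E\int_0^\tau(s/\eps+w_t)_-\,dt+h^2\omega\\
&\le M\eps^3\frac k\alpha\,\E(s/\eps+w_\tau)_-+h^2\omega\le Mh\Theta_a+h^2\omega .
\end{align*}
The last inequality holds because, in a good step, stage (a) has length $s_-(x')/\alpha+O(s_-(x')^2)$. This proves \eqref{A} for near points.

For \eqref{B}, note that $\partial_e\psi_0\le k+C|s|$. In a good step from an inner point, the pushes therefore raise $\psi_0$ by at most
\[
\int k\,dz+C(h+|B_T|^2)1_{\{z\ne0\}} .
\]
Together with $\cP\psi_0-\psi_0=h(\A-r)\psi_0+O(h^2)$, this gives \eqref{B} for inner points. For all other points, including far ones, $\psi_0$ vanishes near $y$, and it vanishes at $y''$ in a good step.

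\emph{Step 4: far points.} Here $\Phi$ and stage (b) contribute $O(h^3)$ to $\mathcal L$. Let $X,D$ be optimal from $y$, and put
\[
f_t=\pi(y+B_t)-\pi(X_t)-r\gamma\cdot D_t .
\]
By (DP) and integration by parts, $\mathcal L=\E\int_0^Te^{-rt}f_t\,dt+O(h^3)$. Since $\A\pi$ is Lipschitz, It\^o's formula gives $|\E f_t-\phi_1(t)|\le\phi_2(t)$, where
\[
\phi_1(t)=\E\int_0^tk\cdot dD,\qquad\phi_2(t)=C\int_0^t\E\,\gamma\cdot D_u\,du .
\]
Both functions are nonnegative and nondecreasing. For small $h$, \eqref{mrl} gives $\E e^{-rT}\phi_2(T)\le2CMh\,\E e^{-rT}\gamma\cdot D_T$. With $C_1=4CM$ it follows that
\[
\Theta_a\ge\E e^{-rT}(\phi_1+\phi_2)(T)\ge0 .
\]
A second use of \eqref{mrl} gives $\mathcal L\le2Mh\Theta_a+O(h^3)$. This completes the proof of the claim.

\emph{Step 5: summation.} Telescoping the definition of $\Theta$ gives
\begin{multline}\label{theta}
\sum_{n<N}\E e^{-rT_n}\Theta(y_n)=\pi(y_0)-\E e^{-rT_N}\pi(y_N)\\
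+\E\int_{(0,T_N]}e^{-rt}\big((\A-r)\pi(X^h_t)\,dt-(r-C_1h)\gamma\cdot dD^h_t\big).
\end{multline}
The function $(\A-r)\pi$ is bounded above, so the sum is bounded uniformly in $N$ and small $h$. The right side of \eqref{tel} is $O(\eps^3)+\sum_{n<N}\E e^{-rT_n}\mathcal L(y_n)$. By \eqref{A}, therefore, $J(D^h)\le V(x)+Ch$.

Thus \eqref{weak} applies, and the running costs and control costs converge separately to the optimal ones. By \eqref{theta} and \eqref{L2}, $\limsup\langle\Theta\rangle/h\le\Lambda$. Summing \eqref{B} and using \eqref{L1} gives $\liminf\langle\Theta1_{\text{inner}}\rangle/h\ge\Lambda(\chi_0)$. Inserting both bounds into the sum of \eqref{A}, we obtain
\[
\limsup_{h\to0}\frac{J(D^h)-V(x)}h\le a\Lambda(\chi)+C_*\big(\Lambda-\Lambda(\chi_0)\big).
\]
Here $\Lambda(\chi)\le\Lambda$. By Theorem \ref{corner}, the last term can be made arbitrarily small.
\end{proof}

\begin{theorem}[Ergodic criterion]\label{erg}
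Under Assumptions 1--4,
\[
\beta_h=\beta+\frac{ah}2\int\Delta\pi\,d\mu+o(h)\qquad(h\to0).
\]
\end{theorem}
\begin{proof}
Take $V$ from Proposition \ref{abel}, and start $X$ from $\mu$. Now put $\Lambda(\chi)=\E\int_0^1\chi(X_t)\,k\cdot dD$ and $\Lambda=\Lambda(1)$. Stationarity, It\^o's formula, \eqref{Z} and \eqref{trace} give
\[
\Lambda(\chi)=-\int\A\psi\,d\mu,\qquad\Lambda=\int\A\pi\,d\mu=\frac12\int\Delta\pi\,d\mu .
\]
The pointwise estimates in Steps 1--4, and the identities \eqref{tel} and \eqref{theta}, hold with $r=0$. We divide the sums by $Nh$, let $N\to\infty$, and then let $h\to0$. The terminal terms disappear by \eqref{growth}.

Put $\langle f\rangle_N=N^{-1}\sum_{n<N}\E f(y_n)$. Apply \eqref{mid} to $X^h$ and $X$ up to $T_N$, conditionally on the signals and on $X_0$. This gives
\[
\limsup_N\frac{c_0}{4Nh}\,\E\int_0^{T_N}|X^h_t-X_t|^2dt\le\bar J(D^h)-\beta .
\]
Suppose that $\bar J(D^h)\to\beta$. Then, for bounded Lipschitz $f$,
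\[
\limsup_N\Big|\langle f\rangle_N-\int f\,d\mu\Big|\to0,\qquad\limsup_N\langle|\omega|\rangle_N\to0 .
\]
This replaces \eqref{weak}. Step 1 now gives $\liminf(\beta_h-\beta)/h\ge a\Lambda$.

For the strategy of Step 2, the states $y_n$ lie in the compact set $\overline\C$, and $\bar J(D^h)<\infty$. By \eqref{theta},
\[
\limsup_N\langle\Theta\rangle_N/h\le\limsup_N\langle\A\pi\rangle_N+C\sqrt h+C_1h\bar J(D^h).
\]
Then \eqref{A} gives $\bar J(D^h)-\beta\le Ch(1+h\bar J(D^h))$, so $\bar J(D^h)\to\beta$. Hence the iterated upper limit of $\langle\Theta\rangle_N/h$ is at most $\Lambda$. By \eqref{B}, the iterated lower limit of $\langle\Theta1_{\text{inner}}\rangle_N/h$ is at least $\Lambda(\chi_0)$. We conclude from \eqref{A} and Theorem \ref{corner}, as in Step 5.
\end{proof}

\begin{remark}
The proof identifies a nearly optimal rule: move each smooth face inwards by $\bar y\sqrt h$. We have $\bar y=1/\sqrt2$ for Poisson signals, and Chernoff's constant $\bar y\approx0.5826$ for periodic ones. We do not prove that the exact optimal boundary of the constrained problem has this expansion. Nor do we claim that the remainder in Theorem \ref{disc} is uniform as $r\to0$.
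\end{remark}

\begin{figure}[ht]
\[
\begin{array}{ccc}
V_{r,h}&\xrightarrow[\ \text{loss }ah\Lambda+o(h)\ ]{h\to0}&V_r\\[8pt]
{\scriptstyle r\to0}\Big\downarrow&&\Big\downarrow{\scriptstyle r\to0}\\[8pt]
\beta_h&\xrightarrow[\ \text{loss }\frac{ah}2\int\Delta\pi\,d\mu+o(h)\ ]{h\to0}&\beta
\end{array}
\]
\caption{The four values under Assumptions 1--4. The vertical limits are Abelian.}
\end{figure}

\section{Illustration}

\subsection{Quadratic cost in any dimension}

Let $\pi(x)=x\cdot Qx$ with $Q$ positive definite, and let the noise have covariance $\Sigma$. Under Assumptions 2--4, Theorem \ref{erg} gives
\[
\beta_h-\beta=\tfrac14h\,\E\tau^2\,\tr(Q\Sigma)+o(h).
\]
For Poisson signals the leading term is $\tr(Q\Sigma)/(2\lambda)$, and for periodic signals it is $h\tr(Q\Sigma)/4$. It can be computed without solving either control problem.

If pushing is free and $b=0$, the best constrained rule returns to the origin at each signal. It loses $\frac12h\,\E\tau^2\tr(Q\Sigma)$. So any fixed positive prices satisfying Assumption 2, however small, halve the first-order loss.

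\subsection{One-dimensional Brownian motion with drift}

Take $d=m=1$, $e_1=-1$, $\pi(x)=x^2$ and Poisson signals. Put $\vartheta=\sqrt{b^2+2r}-b$. By \cite[Section 5.1]{LS}, the singular and constrained thresholds are
\[
y_s=\frac{r\gamma}2+\frac{\vartheta}{2r},\qquad y_\lambda=y_s-\frac1{\sqrt{b^2+2(r+\lambda)}-b}.
\]
The shift is asymptotic to $\bar y\sqrt h=1/\sqrt{2\lambda}$.

For $x<y_s$ we have $k(y_s)=\vartheta/r$ and $\E\int e^{-rt}dD_t=e^{\vartheta(x-y_s)}/\vartheta$. Theorem \ref{disc} therefore gives
\[
V_{r,1/\lambda}(x)-V_r(x)=\frac{e^{\vartheta(x-y_s)}}{2r\lambda}+o(1/\lambda).
\]
This agrees with the second-order expansion in $y_\lambda-y_s$ of the explicit value in \cite[Theorem 3]{LS}.

\begin{thebibliography}{99}
\bibitem{Alberti} G. Alberti, Rank one property for derivatives of functions with bounded variation, Proc. Roy. Soc. Edinburgh A 123 (1993).
\bibitem{Alt} H. W. Alt, The fluid flow through porous media. Regularity of the free surface, Manuscripta Math. 21 (1977).
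\bibitem{Caf} L. A. Caffarelli, The regularity of free boundaries in higher dimensions, Acta Math. 139 (1977).
\bibitem{CQ} X. Chen and S. Qian, Regularity of concave singular control value functions, arXiv:2609.23028.
\bibitem{Chernoff} H. Chernoff, Sequential tests for the mean of a normal distribution IV (discrete case), Ann. Math. Statist. 36 (1965).
\bibitem{DF} J. Dianetti and G. Ferrari, Multidimensional singular control and related Skorokhod problem: sufficient conditions for the characterization of optimal controls, arXiv:2103.08487.
\bibitem{DW} P. Dupuis and H. Wang, On the convergence from discrete to continuous time in an optimal stopping problem, Ann. Appl. Probab. 15 (2005).
\bibitem{Feller} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{HS} U. G. Haussmann and W. Suo, Singular optimal stochastic controls I, II, SIAM J. Control Optim. 33 (1995).
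\bibitem{HRW} S. D. Howison, C. Reisinger and J. H. Witte, The effect of nonsmooth payoffs on the penalty approximation of American options, SIAM J. Financial Math. 4 (2013).
\bibitem{KN} D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, Ann. Scuola Norm. Sup. Pisa 4 (1977).
\bibitem{LYA} T. L. Lai, Y.-C. Yao and F. AitSahlia, Corrected random walk approximations to free boundary problems in optimal stopping, Adv. Appl. Probab. 39 (2007).
\bibitem{LR} R.-J. Lange and D. Ralph, Poisson optimal stopping and its high-intensity limit, arXiv:2612.14872.
\bibitem{Lempa} J. Lempa, Bounded variation control of It\^o diffusions with exogenously restricted intervention times, Adv. Appl. Probab. 46 (2014).
\bibitem{LS} J. Lempa and H. Saarinen, On asymptotic relations between singular and constrained control problems of one-dimensional diffusions, arXiv:1909.06115.
\bibitem{MRT} J.-L. Menaldi, M. Robin and M. I. Taksar, Singular ergodic control for multidimensional Gaussian processes, Math. Control Signals Systems 5 (1992).
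\bibitem{MT} J.-L. Menaldi and M. I. Taksar, Optimal correction problem of a multidimensional stochastic system, Automatica 25 (1989).
\bibitem{NY} K. Noba and K. Yamazaki, On stochastic control under Poisson observations: optimality of a barrier strategy in a general L\'evy model, arXiv:2210.00501.
\bibitem{RW} M. I. Reiman and R. J. Williams, A boundary property of semimartingale reflecting Brownian motions, Probab. Theory Related Fields 77 (1988).
\bibitem{Saarinen1} H. Saarinen, Two-sided Poisson control of linear diffusions, arXiv:2203.09573.
\bibitem{Saarinen2} H. Saarinen, Barrier strategies in discounted and ergodic singular control problems, arXiv:2612.36739.
\bibitem{SS} H. M. Soner and S. E. Shreve, A free boundary problem related to singular stochastic control: the parabolic case, Comm. Partial Differential Equations 16 (1991).
\bibitem{SW} E. M. Stein and G. Weiss, On the theory of harmonic functions of several variables I, Acta Math. 103 (1960).
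\bibitem{Wang} H. Wang, Some control problems with random intervention times, Adv. Appl. Probab. 33 (2001).
\bibitem{WCM} S. A. Williams, P.-L. Chow and J.-L. Menaldi, Regularity of the free boundary in singular stochastic control, J. Differential Equations 111 (1994).
\end{thebibliography}
\end{document}
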